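\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Sm}{\mathsf{S}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Finite Mixture Models with Convex Constraints:\\ A Cube-Root Iteration Bound for Newton's Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider maximum likelihood estimation of the weights of a mixture with $M$ known components from $N$ observations, with or without convex shape constraints. Wang, Ibrahim and Mazumder showed that a cubic regularized Newton method for this problem has error $O(C/k^2)$ after $k$ steps. Their constant $C$ depends on the data and can be exponential in $N$. Path-following theory gives data-independent iteration bounds that grow as the square root of the problem size. We lower this exponent to one third. A Newton method damped by the largest relative change in the fitted likelihoods reaches accuracy $\eps$ in $O(N^{1/3}\log M+\log\log(1/\eps))$ steps. With a vanishing logarithmic barrier, it needs $O(M^{1/3}\log(M/\eps))$ steps, whatever the sample size. All constants are absolute. Each step evaluates one Hessian and approximately minimizes one convex quadratic over the constraint set. We also construct instances on which every choice of step sizes for the unregularized Newton method needs $\Omega(N^{1/3})$ steps.
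\end{abstract}

\section{Introduction}

This paper concerns the number of Newton steps needed to fit a mixture density $\sum_{i=1}^M w_i\psi_i$, where the densities $\psi_1,\dots,\psi_M$ are given and the weights $w_i$ must be learned from a sample. The problem is basic to empirical Bayes methods~\cite{KM,KCSA} and to density estimation under shape constraints~\cite{WIM}.

\subsection{Learning mixture weights under convex constraints}

For observations $X_1,\dots,X_N$, put $B_{ij}=\psi_i(X_j)\ge 0$ and let $B_j\in\R^M_+$ be the $j$-th column of $B$. The maximum likelihood problem is
\begin{equation}\label{P}
f^*:=\min_{w\in\cC}\; f(w),\qquad f(w):=-\frac1N\sum_{j=1}^N\log\la B_j,w\ra ,
\end{equation}
where $\cC$ is a closed convex subset of the unit simplex $\Delta_M$. Taking $\cC=\Delta_M$ gives the usual estimator. When the $\psi_i$ are Bernstein densities, linear inequalities on $w$ force the fitted density to be monotone, convex, concave or unimodal; see~\cite{WIM}.

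We assume throughout that $M\ge2$, that no $B_j$ is zero, and that $\cC$ contains the uniform vector $\bar w=(1/M,\dots,1/M)$. The last condition holds for every constraint set in~\cite{WIM}. We assume nothing about the rank of $B$ or the size of its entries.

\subsection{The cubic Newton guarantee}

Wang, Ibrahim and Mazumder~\cite{WIM} solve~\eqref{P} by repeatedly minimizing, over $\cC$, the second order model of $f$ plus a cubic term. When the subproblems are solved exactly, their main theorem gives
\begin{equation}\label{WIMbound}
f(w^{k+1})-f^*\le \frac{30\,C}{(k+2)^2}\qquad(k\ge2).
\end{equation}
If $w^*$ is a solution, the constant defined there satisfies
\[
3C\ \ge\ \sup\Big\{\frac1N\sum_{j=1}^N\Big|\frac{\la B_j,w-w^*\ra}{\la B_j,w\ra}\Big|^3:\ w\in\cC,\ f(w)\le f(w^0)\Big\}.
\]
This can be very large. Let $\cC=\Delta_2$, $N\ge4$ and $w^0=\bar w$. Let one column of $B$ be $(0,1)$ and let all others be $(1,0)$. Then $w_2^*=1/N$, and the point with $w_2=2^{-N/2}$ lies in the sublevel set. Hence $3C\ge N^{-1}|2^{N/2}/N-1|^3$.

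\subsection{Contributions}

We drop the cubic term and damp the step instead. If $y$ minimizes the second order model at $w$ over $\cC$, we move to
\begin{equation}\label{step}
w^+=w+\frac{y-w}{1+5\rho},\qquad \rho=\max_j\frac{|\la B_j,y-w\ra|}{\la B_j,w\ra}.
\end{equation}
An iteration uses the same derivatives and the same linear optimization oracles as an iteration in~\cite{WIM}. Our results are as follows.

\begin{enumerate}
\item Starting from $\bar w$, the bound~\eqref{WIMbound} is replaced by
\begin{equation}\label{headline}
f(w^k)-f^*\le M\exp\Big(-\frac{k}{24+135\sqrt{N\log M/k}}\Big)\qquad(k\ge1).
\end{equation}
Accuracy $\eps$ is reached in $O(N^{1/3}\log M+\log\log(1/\eps))$ steps (Theorem~\ref{thm:global} and Corollary~\ref{cor:count}).

\item Applied to a sequence of barrier problems, the same rule reaches accuracy $\eps$ in
\[
O\big(M^{1/3}\log(M\min\{N,1/\eps\})+\log\log(1/\eps)\big)
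\]
steps (Theorem~\ref{thm:barrier}). This is the relevant bound when $N$ is much larger than $M$.

\item For Newton steps on $f$ itself, no step-size rule or line search can improve the exponent in $N^{1/3}$ (Theorem~\ref{thm:lower}).
\end{enumerate}

The upper bounds allow inexact subproblem solutions under a computable test. To our knowledge, they are the first worst-case bounds for a Newton-type method on~\eqref{P} that are logarithmic in $1/\eps$ and polynomially smaller than $\sqrt{\min\{M,N\}}$. Like~\eqref{WIMbound}, they count constrained Newton subproblems. They do not count the linear systems or oracle calls used inside a subproblem. We have not optimized the constants and report no experiments.

\subsection{Related Work}

Constrained Newton and sequential quadratic programming methods are well established for mixture likelihoods~\cite{Wang,KCSA}. Since $Nf$ is self-concordant, the classical damped Newton method~\cite{NN} and its proximal version~\cite{TKC} reach their region of quadratic convergence in $O(1+N(f(w^0)-f^*))$ steps. A version with Frank--Wolfe inner iterations is studied in~\cite{LCT}. For unconstrained self-concordant minimization, Dvurechensky and Nesterov~\cite{DN} reduce this count to its square root, up to a logarithm, by path following.

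A square-root bound in $M$ is also available. The inequality
\[
|\nabla^3f(w)[h]^3|\le2\,\nabla^2f(w)[h]^2\Big(\sum_i h_i^2/w_i^2\Big)^{1/2}
\]
makes $f$ compatible with the logarithmic barrier in the sense of~\cite[Chapter~3]{NN}. Path following therefore takes $O(\sqrt M\log(M/\eps))$ iterations on the simplex. Each of these iterations solves only a linear system, but it evaluates a Hessian, as ours does.

The rates for cubic regularization~\cite{NP}, and recent accelerated rates such as~\cite{Doikov}, assume a Lipschitz Hessian, which $f$ need not have. Among first order methods, EM (Cover's algorithm) has iteration complexity $O(\eps^{-1}\log M)$ on the simplex; see~\cite{LCL,ChuLi}. That bound is smaller than ours at low accuracy.

Our amortized analysis builds on an idea from maximum flow algorithms~\cite{CKMST,Madry}: a large coordinate in the solution of a quadratic subproblem forces a large change in its optimal value. The closest work is that of Vladu~\cite{Vladu}, who obtains $\widetilde O(n^{1/3})$ interior point iterations for quadratic problems defined by an $n\times n$ M-matrix. He observes that the relevant energy changes by a \emph{signed} sum of cubes, and he controls the signs using the nonnegative inverse of an M-matrix. Our Hessians do not have that structure. We control the signs by keeping the constraint $y\in\cC$ in the subproblem, so that no fitted likelihood can fall by more than its current value.

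Cube-root bounds are also known for quasi-self-concordant losses~\cite{ABS,ENV}. They depend polynomially on a constant that is infinite for $-\log$ on $(0,\infty)$. Two further ingredients have precedents. Step lengths based on a max-norm are familiar from long-step interior point methods~\cite{NT}. The quantity $\la\nabla h(w),w-w^*\ra$ for a logarithmic barrier $h$, which is analogous to our measure of progress, appears in the analysis of mirror descent in~\cite{DMT}.

\smallskip
\noindent\textbf{Organization.} Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:method} describes the algorithms and states their guarantees. Section~\ref{sec:FW} treats the subproblem, and Section~\ref{sec:lower} gives the lower bound. All proofs are in the appendices.

\section{Notation and Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$, and $e_i$ is the $i$-th unit vector. Products, quotients and scalar functions of vectors are taken entrywise. Logarithms are natural, and $O(\cdot)$ hides only absolute constants.

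To treat both algorithms at once, let $f_0=f$ and
\[
f_\mu(w)=f(w)-\mu\sum_{i=1}^M\log w_i\qquad(0<\mu\le1).
\]
Fix $\mu\in[0,1]$ and write
\[
F(w):=f_\mu(w)=-\sum_{j\in J}p_j\log\la b_j,w\ra .
\]
The pairs $(b_j,p_j)$ are the $N$ pairs $(B_j,1/N)$, together with the $M$ pairs $(e_i,\mu)$ when $\mu>0$. Define
\[
\Sm[z]:=\sum_{j\in J}p_jz_j\quad(z\in\R^J),\qquad
\theta:=\begin{cases}1/N&\text{if }\mu=0,\\ \mu&\text{if }\mu>0.\end{cases}
\]
Let $\cD=\{w\in\cC:F(w)<\infty\}$. By compactness and lower semicontinuity, $F$ attains its minimum $F^*$ over $\cC$ at some $w^*\in\cD$. Since $-\log$ is strictly convex, the numbers $\la b_j,w^*\ra$ do not depend on the choice of minimizer.

\subsection{Preliminaries on relative steps}

For $w\in\cD$ and $v\in\cC$, the \emph{relative step} $x(v,w)\in\R^J$ has entries
\[
x(v,w)_j:=\frac{\la b_j,v-w\ra}{\la b_j,w\ra}.
\]
The second order model of $F$ at $w$ is
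\begin{equation}\label{model}
\begin{aligned}
\Phi_F(v,w)&:=F(w)+\la\nabla F(w),v-w\ra+\tfrac12\nabla^2F(w)[v-w]^2\\
&\phantom{:}=F(w)-\Sm\big[x(v,w)-\tfrac12x(v,w)^2\big].
\end{aligned}
\end{equation}
Our analysis follows two quantities:
\[
G(w):=\la\nabla F(w),w-w^*\ra,\qquad
\delta(w):=F(w)-\min_{v\in\cC}\Phi_F(v,w).
\]
We write $G_\mu$ when the value of $\mu$ matters. For $s>0$, let $\phi(s):=s-2+1/s=(s-1)^2/s$.

\begin{lemma}\label{lem:basic}
Let $w\in\cD$ and $s_j:=\la b_j,w^*\ra/\la b_j,w\ra$.
\begin{enumerate}
\item[(a)] For $v\in\cC$, the vector $x=x(v,w)$ satisfies $x\ge-1$. Moreover, $|x_j|=\|x\|_\infty$ for some $j$ with $p_j=\theta$. In particular, $\theta\|x\|_\infty^2\le\Sm[x^2]$.
\item[(b)] We have $G(w)=\Sm[s-1]$, $F(w)-F^*\le G(w)$ and $\Sm[\phi(s)]\le G(w)$.
\item[(c)] We have $0\le\delta(w)\le2(F(w)-F^*)$.
\end{enumerate}
\end{lemma}

\section{A max-norm damped Newton method for Problem~\eqref{P}}\label{sec:method}

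Given $w\in\cD$ and a trial point $y\in\cC$, put $x=x(y,w)$ and define
\begin{equation}\label{three}
\rho:=\|x\|_\infty,\qquad
\lambda^2:=\Sm[x^2]=\nabla^2F(w)[y-w]^2,\qquad
\eta:=\max_{v\in\cC}\la\nabla_y\Phi_F(y,w),y-v\ra .
\end{equation}
Thus $\eta$ is the Frank--Wolfe gap of $y$ in the quadratic subproblem, and it is zero for an exact solution. A subscript $k$ means that $(y,w)=(y^k,w^k)$.

\begin{algorithm}[h]
\caption{Max-norm damped Newton method for $F=f_\mu$}\label{alg:main}
\textbf{Input:} $w^0\in\cD$.

\textbf{For} $k=0,1,2,\dots$
\begin{enumerate}
\item Minimize $\Phi_F(\cdot,w^k)$ over $\cC$ approximately, obtaining $y^k\in\cC$ with
\begin{equation}\label{test}
\eta_k\le\frac{\rho_k\lambda_k^2}{(1+5\rho_k)^2}.
\end{equation}
\item Set $a_k=1/(1+5\rho_k)$ and $w^{k+1}=w^k+a_k(y^k-w^k)$.
\end{enumerate}
\end{algorithm}

For $\mu=0$ this is the rule~\eqref{step}. Since $a_k\rho_k\le1/5$, each $\la b_j,w^k\ra$ changes by at most a fifth of its value, so all iterates lie in $\cD$. For comparison, self-concordance theory prescribes the step size $1/(1+\sqrt N\lambda_k)$ for $f$. We always have $\rho_k\le\sqrt N\lambda_k$ in this case, and $\rho_k$ is much smaller when the step is spread over many observations.

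\subsection{Computational guarantees}

Throughout this subsection, $\{w^k\}$ is generated by Algorithm~\ref{alg:main}. The proofs are in Appendix~\ref{app:guarantees}.

\subsubsection{A global convergence rate}

The first lemma shows that each step removes a fraction of $G$ proportional to its step size, however far the iterate is from the solution.

\begin{lemma}[Contraction]\label{lem:contract}
For all $k\ge0$,
\[
G(w^{k+1})\le\Big(1-\frac{1+\rho_k}{(1+4\rho_k)(1+5\rho_k)}\Big)G(w^k)
\le\min\Big\{1-\frac{a_k}{4},\ 8\rho_k\Big\}\,G(w^k).
\]
\end{lemma}

The second lemma shows that short steps are rare. A short step need not reduce $F$ by much. It does, however, increase by a constant factor the linear form responsible for the large value of $\rho_k$. This reduces the curvature of that term and lowers the minimum of the next quadratic model. We measure the effect with the energy
\[
E(w):=3(F(w)-F^*)-\delta(w).
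\]
By Lemma~\ref{lem:basic}(c), $0\le E(w)\le3(F(w)-F^*)$.

\begin{lemma}[Energy decrease]\label{lem:energy}
For all $k\ge0$ we have $F(w^{k+1})\le F(w^k)$, $\lambda_k^2\le5(F(w^k)-F^*)$, and
\[
E(w^{k+1})\le E(w^k)-\frac{\theta\rho_k^2}{15}\,\mathbf 1\{\rho_k>1\}.
\]
\end{lemma}

Together, the two lemmas give our main result.

\begin{theorem}[Global convergence]\label{thm:global}
Let $\Lambda:=(F(w^0)-F^*)/\theta$, so that $\Lambda=N(f(w^0)-f^*)$ when $\mu=0$. For all $k\ge1$,
\[
F(w^k)-F^*\le G(w^k)\le G(w^0)\exp\Big(-\frac{k}{24+135\sqrt{\Lambda/k}}\Big).
\]
In particular, for $L>0$, we have $G(w^k)\le e^{-L}G(w^0)$ whenever $k\ge\max\{48L,\,42L^{2/3}\Lambda^{1/3}\}$.
\end{theorem}

\subsubsection{A local superlinear convergence rate}

The local rate requires neither a nonsingular Hessian nor exact subproblem solutions.

\begin{theorem}[Local convergence]\label{thm:local}
Let $g_k:=320\,G(w^k)/\theta$. Then $g_{k+1}\le g_k^{3/2}$ for all $k\ge0$.
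\end{theorem}

\begin{corollary}\label{cor:count}
Let $0<\eps<1/4$.
\begin{enumerate}
\item[(a)] From any $w^0\in\cD$, Algorithm~\ref{alg:main} reaches $G(w^k)\le\theta\eps$ within
\[
O\big((G(w^0)/\theta)^{1/3}+\log\log(1/\eps)\big)\ \text{steps}.
\]
\item[(b)] If $\mu=0$ and $w^0=\bar w$, then~\eqref{headline} holds, and $f(w^k)-f^*\le\eps$ is reached within
\[
O\big(N^{1/3}\log M+\log\log(1/\eps)\big)\ \text{steps}.
\]
\end{enumerate}
\end{corollary}

For $\mu=0$, the proofs of Theorems~\ref{thm:global} and~\ref{thm:local} and of part~(a) use only that the vectors $(\la B_j,w\ra)_{j\in[N]}$, $w\in\cC$, form a compact convex subset of $\R_+^N$. These results therefore also cover Gaussian location mixtures with an arbitrary mixing distribution on a compact interval, given a solver for the subproblem.

\subsection{Removing the dependence on the sample size}

The factor $N^{1/3}$ arises because a single observation, of weight $1/N$, can force a short step. For $f_\mu$ with $\mu>0$, the largest relative change always occurs in a barrier term, whose weight is $\mu$. If $\mu$ is halved from one stage to the next, each stage starts with $G=O(M\mu)$. Corollary~\ref{cor:count}(a) then bounds its length by $O(M^{1/3})$. Algorithm~\ref{alg:barrier} uses this classical continuation scheme.

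\begin{algorithm}[h]
\caption{Barrier version of Algorithm~\ref{alg:main}}\label{alg:barrier}
\textbf{Input:} $0<\eps<1/4$. Set $w=\bar w$ and $\mu=1$.
\begin{enumerate}
\item Run Algorithm~\ref{alg:main} on $f_\mu$ from $w$ until it finds $y^k$ with $\lambda_k^2\le\mu/4$. Set $w=y^k$.
\item \textbf{If} $2M\mu\le\eps$, return $w$.
\item \textbf{If} $2M\mu>1/N$, replace $\mu$ by $\mu/2$ and go to Step~1.
\item Run Algorithm~\ref{alg:main} on $f$ from $w$ until it finds $y^k$ with $\lambda_k^2\le\eps/4$. Return $y^k$.
\end{enumerate}
\end{algorithm}

The next lemma justifies both the warm starts and the stopping rules.

\begin{lemma}[Change of barrier weight]\label{lem:transfer}
Let $0\le\mu'\le\mu$. Suppose $(y,w)$ passes the test~\eqref{test} for $F=f_\mu$, and $\rho\le1/2$. Then $f_{\mu'}(y)<\infty$ and
\[
G_{\mu'}(y)\le\tfrac43(\mu-\mu')M+\tfrac75\lambda^2 .
\]
\end{lemma}

\begin{theorem}[Complexity in the number of components]\label{thm:barrier}
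Algorithm~\ref{alg:barrier} returns a point $w\in\cC$ with $f(w)-f^*\le\eps$. The total number of quadratic subproblems it solves is
\[
O\big(M^{1/3}\log(M\min\{N,1/\eps\})+\log\log(1/\eps)\big).
\]
In particular, this number is $O(M^{1/3}\log(M/\eps))$.
\end{theorem}

\section{Solving the Newton step with Frank--Wolfe}\label{sec:FW}

The subproblem in Algorithm~\ref{alg:main} is a convex quadratic program in $M$ variables. Forming it takes $O(NM^2)$ operations, after which its size does not depend on $N$. One can solve it by the away-step Frank--Wolfe method~\cite{LJ}, using the linear optimization oracles for shape constraints derived in~\cite{WIM}.

The test~\eqref{test} is inexpensive. Frank--Wolfe computes $\eta$ in any case, and $\lambda$ is obtained from the Hessian. For $\mu>0$ we have $\rho=\max_i|y_i/w_i-1|$. For $\mu=0$, computing $\rho$ takes one product with $B^\top$. Any convergent inner method eventually passes the test.

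\begin{proposition}\label{prop:finite}
Suppose $w\in\cD$ does not minimize $F$ over $\cC$. Let $z^t\in\cC$ satisfy $\Phi_F(z^t,w)\to\min_{v\in\cC}\Phi_F(v,w)$. Then $(z^t,w)$ passes the test~\eqref{test} for all sufficiently large $t$.
\end{proposition}

\section{A lower bound for arbitrary step sizes}\label{sec:lower}

Consider any sequence satisfying
\begin{equation}\label{class}
w^0=\bar w,\qquad y^k\in\argmin_{y\in\cC}\Phi_f(y,w^k),\qquad
w^{k+1}\in\operatorname{conv}\{w^0,y^0,\dots,y^k\}.
\end{equation}
This includes Algorithm~\ref{alg:main} on $f$ with exact subproblem solutions, full Newton steps, and every line search on the segment $[w^k,y^k]$. It even allows $f$ to be minimized over the convex hull of all points found so far.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $T\ge2$ be even, $M=N=40T^3$ and $\cC=\Delta_M$. There is a matrix $B$ with positive entries such that $G_0(\bar w)\le1$ and every sequence~\eqref{class} satisfies
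\[
f(w^k)-f^*>\frac1{12}\qquad\text{for all }k\le\frac T2=\Big(\frac{N}{320}\Big)^{1/3}.
\]
\end{theorem}

On these instances, Corollary~\ref{cor:count}(a) gives accuracy $1/12$ in $O(N^{1/3})$ steps, so the two bounds agree up to a constant factor. Theorem~\ref{thm:lower} concerns only the class~\eqref{class}. It does not cover cubic steps or Algorithm~\ref{alg:barrier}, and its instances are easy for other methods because one component dominates all the others. We do not know whether the exponent in Theorem~\ref{thm:barrier} is sharp.

\begin{thebibliography}{99}\small
\bibitem{ABS} D.~Adil, B.~Bullins and S.~Sachdeva. Unifying width-reduced methods for quasi-self-concordant optimization. arXiv:2107.02432, 2021.
\bibitem{CKMST} P.~Christiano, J.~Kelner, A.~Madry, D.~Spielman and S.-H.~Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. \emph{STOC}, 2011.
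\bibitem{ChuLi} C.-N.~Chu and Y.-H.~Li. Multiplicative gradient method for log-homogeneous optimization: a unified mirror-descent framework. arXiv:2610.16335, 2026.
\bibitem{DMT} A.~De~Marchi, Y.~Malitsky and A.~B.~Taylor. Mirror descent algorithms with logarithmic barriers. arXiv:2608.22834, 2026.
\bibitem{Doikov} N.~Doikov. Primal acceleration of Newton's method. arXiv:2608.21359, 2026.
\bibitem{DN} P.~Dvurechensky and Y.~Nesterov. Improved global performance guarantees of second-order methods in convex minimization. arXiv:2408.11022, 2024.
\bibitem{ENV} A.~Ene, T.~D.~Nguyen and A.~Vladu. Quasi-self-concordant optimization with Lewis weights. arXiv:2510.22088, 2025.
\bibitem{KCSA} Y.~Kim, P.~Carbonetto, M.~Stephens and M.~Anitescu. A fast algorithm for maximum likelihood estimation of mixture proportions using sequential quadratic programming. \emph{J. Comput. Graph. Statist.} 29, 2020.
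\bibitem{KM} R.~Koenker and I.~Mizera. Convex optimization, shape constraints, compound decisions, and empirical Bayes rules. \emph{J. Amer. Statist. Assoc.} 109, 2014.
\bibitem{LJ} S.~Lacoste-Julien and M.~Jaggi. On the global linear convergence of Frank--Wolfe optimization variants. \emph{NeurIPS}, 2015.
\bibitem{LCL} C.-M.~Lin, H.-C.~Cheng and Y.-H.~Li. Maximum-likelihood quantum state tomography by Cover's method with non-asymptotic analysis. arXiv:2110.00747, 2021.
\bibitem{LCT} D.~Liu, V.~Cevher and Q.~Tran-Dinh. A Newton Frank--Wolfe method for constrained self-concordant minimization. arXiv:2002.07003, 2020.
\bibitem{Madry} A.~Madry. Computing maximum flow with augmenting electrical flows. \emph{FOCS}, 2016.
\bibitem{NN} Y.~Nesterov and A.~Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
\bibitem{NP} Y.~Nesterov and B.~T.~Polyak. Cubic regularization of Newton method and its global performance. \emph{Math. Program.} 108, 2006.
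\bibitem{NT} Y.~Nesterov and M.~J.~Todd. Self-scaled barriers and interior-point methods for convex programming. \emph{Math. Oper. Res.} 22, 1997.
\bibitem{TKC} Q.~Tran-Dinh, A.~Kyrillidis and V.~Cevher. Composite self-concordant minimization. \emph{J. Mach. Learn. Res.} 16, 2015.
\bibitem{Vladu} A.~Vladu. Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices. arXiv:2504.20619, 2025.
\bibitem{WIM} H.~Wang, S.~Ibrahim and R.~Mazumder. Nonparametric finite mixture models with possible shape constraints: a cubic Newton approach. arXiv:2107.08535, 2021.
\bibitem{Wang} Y.~Wang. On fast computation of the non-parametric maximum likelihood estimate of a mixing distribution. \emph{J. R. Stat. Soc. Ser. B} 69, 2007.
\end{thebibliography}

\appendix

\section{Postponed Proofs}

\subsection{Proofs of the computational guarantees}\label{app:guarantees}

We first record some consequences of~\eqref{test}. Suppose $(y,w)$ passes the test, and write
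\[
x=x(y,w),\qquad a=\frac1{1+5\rho},\qquad
\bar a=\frac{a}{1-a\rho}=\frac1{1+4\rho},\qquad w^+=w+a(y-w).
\]
The number $(1+5\rho)^2$ is at least each of $20\rho$, $5\rho(1+5\rho)$ and $1+\rho$. Hence
\begin{equation}\label{eta}
\eta\le\min\Big\{\frac{\lambda^2}{20},\ \frac{a\lambda^2}{5},\ \frac{\rho\lambda^2}{1+\rho}\Big\}.
\end{equation}
Differentiating~\eqref{model} shows that
\begin{equation}\label{VI}
\eta=\max_{v\in\cC}\Sm\big[(1-x)(x(v,w)-x)\big].
\end{equation}
The choice $v=w$ gives
\begin{equation}\label{Sx}
\Sm[x]\ge\lambda^2-\eta .
\end{equation}

\subsubsection{Proof of Lemma~\ref{lem:basic}}

(a) We have $1+x_j=\la b_j,v\ra/\la b_j,w\ra\ge0$. If $\mu=0$, all weights equal $\theta$. If $\mu>0$, then
\[
\frac{\la B_j,v-w\ra}{\la B_j,w\ra}=\sum_{i=1}^M\frac{B_{ij}w_i}{\la B_j,w\ra}\cdot\frac{v_i-w_i}{w_i}.
\]
Thus every data entry of $x$ is a convex combination of its barrier entries. The largest absolute value is therefore attained at a barrier entry, whose weight is $\mu=\theta$.

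(b) The identity follows from the formula for $\nabla F$, and the first inequality follows from convexity. Optimality of $w^*$ gives $0\le\la\nabla F(w^*),w-w^*\ra=-\Sm[1/s-1]$. Hence $\Sm[\phi(s)]=G(w)+\Sm[1/s-1]\le G(w)$.

(c) Since $\Phi_F(w,w)=F(w)$, we have $\delta(w)\ge0$. Let $v\in\cC$ and $x=x(v,w)$. As $x/2\ge-1/2$, Lemma~\ref{lem:log} gives
\[
F(w)-F^*\ge F(w)-F\Big(\frac{w+v}2\Big)=\Sm\Big[\log\Big(1+\frac x2\Big)\Big]
\ge\Sm\Big[\frac x2-\frac{x^2}4\Big]=\frac{F(w)-\Phi_F(v,w)}2 .
\]
Now maximize over $v$. \qed

\subsubsection{Proof of Lemma~\ref{lem:contract}}

Drop the index $k$. Let $s$ be as in Lemma~\ref{lem:basic}, and put $G=G(w)$ and $A=\Sm[sx]$. We have $x(w^*,w)=s-1$ and
\[
(1-x)(s-1-x)=(s-1)-sx+x^2 .
\]
Taking $v=w^*$ in~\eqref{VI} therefore gives
\begin{equation}\label{A}
A\ge G+\lambda^2-\eta .
\end{equation}

Next we bound $\Sm[sx^2]$. By $|x|\le\rho$, Lemma~\ref{lem:point} and Lemma~\ref{lem:basic}(b),
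\[
\Sm[sx^2]\le\lambda^2+\rho\,\Sm\big[|(s-1)x|\big]
\le\lambda^2+\rho\big(A-\Sm[x]+2G+2\lambda^2\big).
\]
By~\eqref{A}, $2G+2\lambda^2\le2A+2\eta$. By~\eqref{Sx} and~\eqref{eta}, $\Sm[x]\ge2\eta$. Consequently
\begin{equation}\label{sx2}
\Sm[sx^2]\le\lambda^2+3\rho A .
\end{equation}

Moving from $w$ to $w^+$ replaces $s$ by $s/(1+ax)$. Since $1+ax\ge1-a\rho$,
\[
\frac1{1+ax}=1-ax+\frac{a^2x^2}{1+ax}\le1-ax+a\bar a\,x^2 .
\]
Using~\eqref{sx2} and $a=a\bar a(1+4\rho)$, and then~\eqref{A} and~\eqref{eta}, we obtain
\begin{align*}
G(w^+)&\le G-aA+a\bar a(\lambda^2+3\rho A)\\
&=G-a\bar a\big((1+\rho)A-\lambda^2\big)\\
&\le G-a\bar a\big((1+\rho)G+\rho\lambda^2-(1+\rho)\eta\big)\\
&\le\big(1-a\bar a(1+\rho)\big)G .
\end{align*}
This is the first inequality of the lemma. The second follows from $\bar a(1+\rho)\ge1/4$ and
\[
1-a\bar a(1+\rho)=\frac{8\rho+20\rho^2}{1+9\rho+20\rho^2}\le8\rho .
\]
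\qed

\subsubsection{Proof of Lemma~\ref{lem:energy}}

Again drop the index $k$. Lemma~\ref{lem:log} with $r=a\rho$, together with~\eqref{Sx}, gives
\begin{equation}\label{descent}
F(w)-F(w^+)=\Sm[\log(1+ax)]\ge a\Big(1-\frac{\bar a}2\Big)\lambda^2-a\eta .
\end{equation}
This is nonnegative by~\eqref{eta}. By Lemma~\ref{lem:basic}(c), \eqref{Sx} and~\eqref{eta},
\[
2(F(w)-F^*)\ge\delta(w)\ge\Sm[x]-\tfrac12\lambda^2\ge\tfrac9{20}\lambda^2 ,
\]
so $\lambda^2\le5(F(w)-F^*)$.

For the last claim, let $m(w)=\min_{v\in\cC}\Phi_F(v,w)$, so that $E=m+2F-3F^*$. Convexity of the model gives $m(w)\ge\Phi_F(y,w)-\eta$. The point $y$ is feasible in the next subproblem, so $m(w^+)\le\Phi_F(y,w^+)$. Therefore
\begin{equation}\label{Ediff}
E(w^+)-E(w)\le\Phi_F(y,w^+)-\Phi_F(y,w)+\eta-2\big(F(w)-F(w^+)\big).
\end{equation}

We compute the change in the model exactly. For $t\in[0,a]$, put $w(t)=w+t(y-w)$ and
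\[
z(t)=x(y,w(t))=\frac{(1-t)x}{1+tx}.
\]
Then $1+z=(1+x)/(1+tx)$, so $z'=-(1+z)x/(1+tx)$. By~\eqref{model},
\[
\Phi_F(y,w(t))=F(w)-\Sm\big[\log(1+tx)+z-\tfrac12z^2\big].
\]
Its derivative in $t$ is
\[
-\Sm\Big[\frac{x}{1+tx}\big(1-(1-z)(1+z)\big)\Big]=-\Sm\Big[\frac{xz^2}{1+tx}\Big].
\]
Integrating, we find
\[
\Phi_F(y,w^+)-\Phi_F(y,w)=\Sm[h],\qquad
h_j:=-x_j^3\int_0^a\frac{(1-t)^2}{(1+tx_j)^3}\,dt .
\]

If $x_j\ge0$, then $h_j\le0$. If $x_j<0$, then $|x_j|\le\min\{1,\rho\}$, so $1+tx_j\ge1-t$ and $1+tx_j\ge1-a\rho$. In this case the integral is at most $\bar a$, and
\[
h_j\le\bar a\min\{1,\rho\}\,x_j^2 .
\]
Suppose now that $\rho>1$. By Lemma~\ref{lem:basic}(a), some $j$ has $p_j=\theta$ and $|x_j|=\rho$. Since $x_j\ge-1$, in fact $x_j=\rho$. We also have $a\le1/6$ and $1/6\le a\rho\le1/5$. For this index,
\[
-h_j\ge\rho^2\,\frac{a\rho\,(1-a)^2}{(1+a\rho)^3}\ge\frac{\rho^2}6\Big(\frac56\Big)^5\ge\frac{\rho^2}{15}.
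\]
Summing over $j$, we obtain for every value of $\rho$
\[
\Sm[h]\le\bar a\min\{1,\rho\}\lambda^2-\frac{\theta\rho^2}{15}\mathbf 1\{\rho>1\}.
\]

Insert this bound and~\eqref{descent} into~\eqref{Ediff}, and use $a\le1$. The result is
\[
E(w^+)-E(w)\le a\lambda^2\Big(\frac{1+(1+5\rho)\min\{1,\rho\}}{1+4\rho}-2\Big)+3\eta-\frac{\theta\rho^2}{15}\mathbf 1\{\rho>1\}.
\]
The fraction in parentheses is at most $(1+6\rho)/(1+4\rho)$ for $\rho\le1$, and equals $(2+5\rho)/(1+4\rho)$ for $\rho\ge1$. In both cases it is at most $7/5$. The first two terms thus sum to at most $-\frac35a\lambda^2+3\eta$, which is nonpositive by~\eqref{eta}. \qed

\subsubsection{Proof of Theorem~\ref{thm:global}}

Sum the last inequality of Lemma~\ref{lem:energy} over the first $k$ steps. Since $E(w^k)\ge0$ and $E(w^0)\le3\theta\Lambda$,
\[
\sum_{i<k}\rho_i^2\le k+\sum_{i<k}\rho_i^2\,\mathbf 1\{\rho_i>1\}\le k+45\Lambda .
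\]
By Cauchy--Schwarz, $\sum_{i<k}\rho_i\le k+\sqrt{45k\Lambda}$. A second application gives
\[
\sum_{i<k}a_i\ge\frac{k^2}{\sum_{i<k}(1+5\rho_i)}\ge\frac{k}{6+5\sqrt{45\Lambda/k}} .
\]
Lemma~\ref{lem:contract} implies $G(w^k)\le G(w^0)\exp(-\frac14\sum_{i<k}a_i)$. The first claim follows from $20\sqrt{45}<135$ and Lemma~\ref{lem:basic}(b).

Under the stated condition on $k$, we have $24L/k\le1/2$. We also have $135L\sqrt\Lambda/k^{3/2}\le1/2$, because $42^{3/2}>270$. Adding these two inequalities gives the second claim. \qed

\subsubsection{Proof of Theorem~\ref{thm:local}}

Lemmas~\ref{lem:basic} and~\ref{lem:energy} give $\theta\rho_k^2\le\lambda_k^2\le5G(w^k)$. Hence $8\rho_k\le\sqrt{g_k}$, and Lemma~\ref{lem:contract} yields $g_{k+1}\le8\rho_kg_k\le g_k^{3/2}$. \qed

\subsubsection{Proof of Corollary~\ref{cor:count}}

(a) Theorem~\ref{thm:global} may be applied with any iterate $w$ as the starting point, and then $\Lambda\le G(w)/\theta$. Let $\gamma_i=e^{-i}G(w^0)/\theta$. Taking $L=1$, a block of $\lceil48+42\gamma_i^{1/3}\rceil$ steps improves the bound $G/\theta\le\gamma_i$ to $G/\theta\le\gamma_{i+1}$.

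Use such blocks for as long as $\gamma_i>1/640$. Each has length $O(\gamma_i^{1/3})$, so their total length is $O(\gamma_0^{1/3})$. At the end, $320G/\theta\le1/2$. By Theorem~\ref{thm:local}, $n$ further steps give $G/\theta\le2^{-(3/2)^n}$. This is at most $\eps$ for some $n=O(\log\log(1/\eps))$.

(b) Since $w^*\le M\bar w$ entrywise, the ratios $s_j$ at $\bar w$ are at most $M$. Hence $G(\bar w)\le M$ and $\Lambda=\sum_j\log s_j\le N\log M$, which proves~\eqref{headline}. Theorem~\ref{thm:global} with $L=\log M$ gives $G\le1$ after $\lceil48N^{1/3}\log M\rceil$ steps. Apply part~(a) from that iterate. \qed

\subsubsection{Proof of Lemma~\ref{lem:transfer}}

As $\rho\le1/2$, we have $\la b_j,y\ra=(1+x_j)\la b_j,w\ra>0$ for all $j\in J$. Thus $f_{\mu'}(y)<\infty$. Let $v$ minimize $f_{\mu'}$ over $\cC$, and put $t_j=\la b_j,v\ra/\la b_j,y\ra\ge0$. Then $x(v,w)-x=(1+x)(t-1)$, so~\eqref{VI} gives
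\[
\Sm\big[(1-x^2)(t-1)\big]\le\eta .
\]

Let $\Sm'$ be the weighted sum associated with $f_{\mu'}$; it omits the barrier indices if $\mu'=0$. Every entry of $(1-x^2)(t-1)$ is at least $-1$. Lowering the $M$ barrier weights from $\mu$ to $\mu'$ therefore gives
\[
\Sm'\big[(1-x^2)(t-1)\big]\le\eta+(\mu-\mu')M .
\]
For the indices occurring in $\Sm'$ we have $t_j>0$ and $t_j-1\le1+\phi(t_j)$. Lemma~\ref{lem:basic}(b), applied to $f_{\mu'}$ at $y$, now yields
\begin{align*}
G_{\mu'}(y)=\Sm'[t-1]&\le\eta+(\mu-\mu')M+\Sm'\big[x^2(1+\phi(t))\big]\\
&\le\eta+(\mu-\mu')M+\lambda^2+\tfrac14G_{\mu'}(y).
\end{align*}
Rearrange and use $\eta\le\lambda^2/20$. \qed

\subsubsection{Proof of Theorem~\ref{thm:barrier}}

Call one execution of Step~1 a stage. When a stage ends, $\lambda_k^2\le\mu/4$, so $\rho_k\le1/2$ by Lemma~\ref{lem:basic}(a). By Lemma~\ref{lem:transfer}, the new point $w$ satisfies
\begin{equation}\label{stage}
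G_{\mu'}(w)\le\tfrac43M\mu+\tfrac7{20}\mu\le2M\mu\qquad\text{for all }\mu'\in[0,\mu].
\end{equation}

We claim that every stage starts with $G_\mu/\mu\le4M$. After the first stage this follows from~\eqref{stage} with $\mu'=\mu/2$. For the first stage, let $v$ minimize $f_1$ over $\cC$. Then
\[
G_1(\bar w)=\frac1N\sum_{j=1}^N\Big(\frac{\la B_j,v\ra}{\la B_j,\bar w\ra}-1\Big)+\sum_{i=1}^M(Mv_i-1)\le M,
\]
because each ratio is at most $M$ and the second sum is zero.

By Lemma~\ref{lem:energy}, a stage ends no later than the first iterate with $G_\mu\le\mu/20$. Corollary~\ref{cor:count}(a) thus bounds its length by $O(M^{1/3})$. The stages stop once $2M\mu\le\max\{\eps,1/N\}$, so there are $O(\log(M\min\{N,1/\eps\}))$ of them.

If the algorithm returns in Step~2, then~\eqref{stage} gives $f(w)-f^*\le G_0(w)\le\eps$. Otherwise it enters Step~4 with $G_0(w)\le1/N$ and $\eps<1/N$. By Corollary~\ref{cor:count}(a) and Lemma~\ref{lem:energy}, it reaches $\lambda_k^2\le\eps/4$ within $O(\log\log(1/\eps))$ steps. At that point $\rho_k^2\le N\lambda_k^2\le1/4$. Lemma~\ref{lem:transfer} with $\mu=\mu'=0$ gives $f(y^k)-f^*\le\frac75\lambda_k^2\le\eps$. \qed

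\subsection{Proof of Proposition~\ref{prop:finite}}

The set $X=\{x(v,w):v\in\cC\}$ is compact and convex. The function $\Sm[x^2/2-x]$ is strictly convex, so it has a unique minimizer $\hat x$ on $X$, and $x(z^t,w)\to\hat x$. By~\eqref{three} and~\eqref{VI}, the quantities $\rho$, $\lambda$ and $\eta$ are continuous functions of $x$, and $\eta=0$ at $\hat x$.

If $\hat x=0$, then~\eqref{VI} gives $\la\nabla F(w),w-v\ra\le0$ for all $v\in\cC$. This would make $w$ optimal, so $\hat x\ne0$. The left side of~\eqref{test} therefore tends to zero, while the right side has a positive limit. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\noindent\textbf{The instance.} Give component $i$ the \emph{level} $i$ if $i\le T$, and level $0$ if $i>T$. Let $R=16T$. There are $T$ \emph{rare} observations, labelled $j=0,\dots,T-1$, and $N-T$ identical \emph{common} observations. For a component of level $\ell$, the entry of $B$ is
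\[
1+R(\ell-j)_+\ \text{ at rare observation }j,\qquad
\beta(\ell):=1+\frac{\ell(2T-\ell)}{2T^2}\ \text{ at a common observation}.
\]
We have $\beta(0)=1$, $\beta(T/2)=11/8$ and $\beta(T)=3/2$. The first differences of $\beta$ lie in $(0,1/T)$, and its second differences equal $-1/T^2$.

All entries are at least $1$ and are nondecreasing in the level. Hence $e_T$ is optimal, and
\[
G_0(\bar w)\le\frac1N\Big(\frac{N-T}2+RT^2\Big)\le\frac12+\frac25<1 .
\]

\smallskip
\noindent\textbf{A Newton point uses at most two adjacent levels.} Let $w\in\Delta_M$, and let $y$ minimize $\Phi_f(\cdot,w)$ over $\Delta_M$. For each observation put
\[
u_j=\la B_j,w\ra,\qquad v_j=\la B_j,y\ra,\qquad c_j=\frac{2u_j-v_j}{u_j^2},
\]
with the subscript $*$ for the common observations. Since $v_j\ge1$, every $c_j$ is at most $1$. Since $u_*,v_*\in[1,3/2]$, we also have $c_*\ge(2u_*-3/2)/u_*^2\ge1/2$.

For a component $i$ of level $\ell$, the number $-N\,\partial\Phi_f(y,w)/\partial y_i$ equals
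\[
q(\ell):=(N-T)c_*\beta(\ell)+\sum_{j=0}^{T-1}c_j\big(1+R(\ell-j)_+\big).
\]
By optimality, $y$ is supported on levels that maximize $q$. For $1\le\ell\le T-1$,
\[
q(\ell+1)-2q(\ell)+q(\ell-1)=-\frac{(N-T)c_*}{T^2}+Rc_\ell\le-\frac{39T}2+16T<0 .
\]
Thus $q$ is strictly concave. It has either one maximizer or two adjacent ones.

\smallskip
\noindent\textbf{Each step gains at most one level.} We show by induction that, for $0\le k<T/2$, the point $y^k$ is supported on levels at most $k+1$. Assume this for all earlier indices. Then $w^k$ is a convex combination of $\bar w$ and of points supported on levels at most $k$. Rare observation $k$ has likelihood $1$ at the latter points, and likelihood at most $1+RT^2/M\le2$ at $\bar w$. Taking $(w,y)=(w^k,y^k)$ above, we get $u_k\le2$.

Suppose $y^k$ puts positive mass on a level at least $k+2$. Then it is supported on levels at least $k+1$, so $v_k\ge1+R$. As $3-R<0$ and $u_k^2\le4$, it follows that $c_k\le(3-R)/4$. Hence
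\begin{align*}
q(k+1)-q(k)&=(N-T)c_*\big(\beta(k+1)-\beta(k)\big)+R\sum_{j=0}^kc_j\\
&\le\frac NT+R\Big(k+\frac{3-R}4\Big)\le40T^2+16T(T-4T)<0 .
\end{align*}
By concavity, every maximizer of $q$ is at most $k$. This contradiction completes the induction.

\smallskip
\noindent\textbf{The optimality gap.} For $k\le T/2$, the point $w^k$ is a convex combination of $\bar w$ and of points supported on levels at most $T/2$. Its likelihood at a common observation is therefore at most $\max\{1+T/(2M),\,11/8\}=11/8$. The corresponding value at $e_T$ is $3/2$, and no rare observation has a larger likelihood at $w^k$ than at $e_T$. Thus
\[
f(w^k)-f^*\ge\frac{N-T}N\log\frac{12}{11}\ge\frac{39}{40}\log\frac{12}{11}>\frac1{12}.
\]
\qed

\section{Auxiliary results}

\begin{lemma}\label{lem:log}
If $0\le r<1$ and $t\ge-r$, then $\log(1+t)\ge t-\dfrac{t^2}{2(1-r)}$.
\end{lemma}

\begin{proof}
We have $t-\log(1+t)=t^2\int_0^1\tau(1+\tau t)^{-1}\,d\tau$, and $1+\tau t\ge1-r$.
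\end{proof}

\begin{lemma}\label{lem:point}
If $s>0$ and $x\ge-1$, then $|(s-1)x|\le(s-1)x+2\phi(s)+2x^2$.
\end{lemma}

\begin{proof}
Put $\sigma=s-1>-1$. The claim is immediate if $\sigma x\ge0$. Otherwise it is equivalent to $\sigma x+\phi(s)+x^2\ge0$. For $x\ge1$ this holds because $x(\sigma+x)\ge0$. For $-1\le x\le1$ it follows from the identity
\[
s\big(\sigma x+\phi(s)+x^2\big)=(1+x)\Big(\sigma+\frac x2\Big)^2+\frac{x^2(3-x)}4 .\qedhere
\]
\end{proof}

\end{document}
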